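# Underspecification Admits Failures That Are Invisible Without the Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ML pipeline is underspecified, a small distribution shift can break the predictor from one random seed and spare the others. We ask whether such a shift can be noticed by someone who has the training data, the code and labelled deployment data, but not the seed. For arbitrary classification pipelines, we characterize the error that a bounded reweighting can cause unnoticed. For two-layer networks of width proportional to the dimension $d$, including minimum-norm random feature regression, we find the sharp rate. A shift that is invisible in $m\lesssim d^2$ samples can raise the risk from $O(1)$ to order $\min(d,d^2/m)$, and no further. Under the continuous LWE assumption, a ReLU random feature model can be driven to risk $d^{1-\delta}$ by a shift that no efficient test notices in any polynomial number of samples. In both network constructions, a single output of the deployed model reveals the shift once the damage is large.

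## 1 Introduction

D'Amour et al. (2020) showed that predictors differing only in their random seed can agree on iid performance and diverge under distribution shift. Their theoretical example is a random feature model. For a given seed, they construct a mean shift that roughly triples that seed's risk while barely affecting an independently retrained copy.

This shift escapes one kind of check, namely retraining the model and evaluating the copy. It does not escape others. A mean shift of constant norm in $\mathbb R^d$ is revealed by the norm of the average of $O(\sqrt d)$ inputs. This suggests a question.

> Must a shift that breaks one seed leave some trace that can be found without that seed?

The question matters whenever the data are checked separately from the deployed predictor. Examples are drift detectors that watch only the inputs, and audits that rerun a published pipeline without receiving the checkpoint.

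We make two claims. The first is that invisible failures are a general consequence of underspecification. We determine how much error they can cause in any classification pipeline (Theorem 1). In particular, D'Amour et al. hypothesize that strong dependence on the seed implies the existence of seed-specific shifts. We prove a form of this implication with no assumption on the architecture or the data (Corollary 3).

The second claim is that, for networks, the invisibility is quantitatively strong. In the random feature model, order $d^2$ samples are necessary and sufficient to rule out a large constant increase in risk, although the model was trained on only $O(d)$ examples (Theorem 5). For efficient tests, under a standard cryptographic assumption, no polynomial number of samples suffices (Theorem 6). Nobody tampers with training in any of these results.

**Organization.** Section 2 gives definitions and related work, and Section 3 gives two small examples. Section 4 treats general pipelines and Section 5 treats two-layer networks. Section 6 discusses implications and limitations. Complete proofs are in the appendices.

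## 2 Preliminaries and Related Work

### 2.1 Shifts, Monitors and Visibility

Inputs are drawn from $\mathsf P$, and labels are a fixed function of the input. A pipeline maps a training set $\mathcal D$ and an independent seed $\tau$ to a predictor $f_\tau$. Its risk under an input distribution $\mathsf Q$ is $R(\tau,\mathsf Q)$.

A *shift* is a family of input distributions $\mathsf Q_\tau$, which may also depend on $\mathcal D$. A *monitor* is a function $T$, with values in $[0,1]$, of $\mathcal D$ and $m$ test inputs. It may use $\mathsf P$, the labelling function and the pipeline, so it can label the inputs and retrain as often as it likes. It does not see $\tau$ or $f_\tau$. The *visibility* of the shift is

$$V_m=\sup_T\big|\mathbb E\,T(\mathcal D,Z)-\mathbb E\,T(\mathcal D,Z^0)\big|,\qquad Z\sim \mathsf Q_\tau^{\otimes m},\quad Z^0\sim\mathsf P^{\otimes m}.$$

Invisible shifts automatically spare other seeds. Let $u$ take values in $[0,1]$ and be chosen independently of $\tau$ given $\mathcal D$. Let $\hat u$ be its sample mean. Applying Jensen's inequality and then using $|\hat u-\mathsf Pu|$ as a monitor gives

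$$\mathbb E|\mathsf Q_\tau u-\mathsf Pu|\le \mathbb E|\hat u-\mathsf Pu|\le V_m+\frac1{2\sqrt m}.\tag{1}$$

We may take $u$ to be the loss of an independently retrained predictor.

### 2.2 Underspecification and Shift Detection

Marx et al. (2020) measure the *ambiguity* of a learning problem by the fraction of inputs on which near-optimal models conflict. Jordan (2024) finds that the errors of standard image classifiers are approximately independent across inputs as the seed varies. Both notions appear in Section 4. Tripuraneni et al. (2021) compute the risk of random feature models under shifts that do not depend on the seed.

Rabanser et al. (2019) report that shift detectors work best when built on a trained classifier's outputs. Hinder et al. (2024) construct drifts that evade particular windowing schemes. The closest theory is testable learning with distribution shift (Klivans et al., 2023, 2024), which has birthday and statistical query lower bounds for learning certain concept classes. In that line, Chandrasekaran et al. (2024) test discrepancy efficiently relative to a given hypothesis, and show that the global version is NP-hard for worst-case pairs of distributions. Our requirement is different: the reference distribution and target are fixed and known, and the shift must harm a *typical output of a given pipeline*. We know of no earlier bounds for this problem.

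Undetectable backdoors (Goldwasser et al., 2022; Bogdanov et al., 2026) have the opposite structure. There the trainer alters the training randomness and hides this from someone who sees the weights. Here the randomness is honest, and the alteration is in the test data.

### 2.3 Techniques

Theorem 1 uses the weak regularity argument of Frieze and Kannan (1999). Our network shifts are products of hidden-direction distributions, either moment-matched (Diakonikolas et al., 2017) or periodic (Bruna et al., 2021, who also use a hybrid argument over several directions). Diakonikolas et al. (2023) exploit the correlation of the ReLU with periodic signals to prove hardness of regression.

The new difficulty is that the hidden directions must be the model's own neurons, and the signs that make the shift harmful depend on all of those neurons through training. We handle this by leaving alone the few neurons about which the signs reveal too much. This step is in the spirit of max-information (Dwork et al., 2015).

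## 3 Warm-Up: Invisible Shifts in Simple Models

Let $\mathsf P$ be uniform on $K$ points, and consider two pipelines whose predictors all have error rate $1/10$.

In the first, the seed selects one of two fixed, disjoint error sets. A shift that hurts the chosen predictor must move mass onto one of these sets. Counting the test inputs in each set exposes it after a constant number of samples.

In the second, the error set is a uniformly random subset of size $K/10$. Let $\mathsf Q_\tau$ be uniform on that subset, so that $R(\tau,\mathsf Q_\tau)=1$. Conditionally on having no repeats, a sample from the shift is a uniformly random tuple of distinct points. Hence $V_m\le 10m^2/K$.

A fixed stress test shows large variation between seeds in the first pipeline. For large $K$, no broad subpopulation shows any in the second. Yet it is the second that can fail completely without being noticed.

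## 4 Invisible Shifts in General Pipelines

Fix $\mathcal D$, and let $\ell(\tau,x)\in\{0,1\}$ indicate an error. We consider shifts with $d\mathsf Q_\tau/d\mathsf P\le\Lambda$ for some $\Lambda>1$. These include all subpopulations of mass at least $1/\Lambda$.

For a finite partition $\mathcal C$ of the seeds, let $p_{\mathcal C}(\tau,x)$ be the probability that a random seed from the cell of $\tau$ errs at $x$. One may think of grouping seeds by their scores on a few stress tests. Define

$$A_k(\Lambda)=\inf_{|\mathcal C|\le k}\ \mathbb E_{\tau,x}\min\{1,\Lambda\, p_{\mathcal C}(\tau,x)\}.$$

**Theorem 1.**

(a) *Every shift with density at most $\Lambda$ satisfies $\mathbb E R(\tau,\mathsf Q_\tau)\le A_k(\Lambda)+k(V_m+m^{-1/2})$ for all $k$ and $m$.*

(b) *For every $m$ and $\delta>0$ there is $k=k(\Lambda,m,\delta)$ with the following property. Every pipeline has a shift with density at most $\Lambda$, with $V_m\le\delta$, and with $\mathbb E R(\tau,\mathsf Q_\tau)\ge A_k(\Lambda)-\delta$.*

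Now consider a sequence of problems indexed by $d$. Call a shift *invisible* if $V_m\to0$ for every fixed $m$. By Theorem 1, the largest limiting risk of an invisible shift with density at most $\Lambda$ is exactly $\lim_k\lim_d A_k(\Lambda)$, whenever the inner limits exist.

**Corollary 2.** *Let $p(x)=\mathbb E_\tau\ell(\tau,x)$, and suppose that $\mathbb E_{x,x'}|\mathrm{Cov}_\tau(\ell(\tau,x),\ell(\tau,x'))|\to0$. Then some invisible shift with density at most $\Lambda$ has expected risk $\mathbb E_x\min\{1,\Lambda p(x)\}+o(1)$, and none does better.*

So when errors are independent, every input that a $1/\Lambda$ share of the seeds gets wrong counts in full against the deployed seed. Since $A_k\le A_1$, this is the worst case for a given $p$. Randomly distributed errors are also the baseline of the permutation test that D'Amour et al. use to detect systematic differences between seeds.

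**Corollary 3.** *Suppose that, with probability tending to one, the error sets of two independent seeds differ on a set of mass at least $S>0$. Then some invisible shift with density at most $2$ satisfies*

$$R(\tau,\mathsf Q_\tau)\ge R(\tau,\mathsf P)+S/2-o(1)$$

*with probability tending to one. The risk of an independent seed changes by $o(1)$ in probability.*

The first pipeline of Section 3 shows that large *average* disagreement would not be enough.

## 5 Case Study in Two-Layer Networks

### 5.1 Data and Pipeline

We use the regression problem of D'Amour et al. The distribution $\mathsf P$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, the target is $f_*(x)=\langle\beta,x\rangle$ with $\|\beta\|=1$, and the loss is squared error. Shifts are supported on the same sphere. The predictor is

$$f_\tau(x)=\sum_{j=1}^N\theta_j\,\sigma(\langle w_j,x\rangle),\qquad N/d\to\psi\in(0,\infty),$$

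where $\sigma$ is 1-Lipschitz and not affine. The seed includes initial weights $w_j^0$, which are iid uniform on the unit sphere. We write $W$ for the matrix with rows $w_j$, and "whp" for "with probability tending to one over the data and the seed."

The training algorithm is arbitrary. We call the pipeline *$(B,\varepsilon)$-regular* if whp

$$\|\theta\|_2\le B,\quad \|\theta\|_1\ge\frac{\sqrt d}{B},\quad \|W\|_{\rm op}\le B,\quad R(\tau,\mathsf P)\le B,\quad \max_j\|w_j-w_j^0\|\le\varepsilon .$$

The last condition allows every neuron to move by a fixed fraction of its length. For a run satisfying these bounds, the loss is $O(d)$ everywhere on the sphere.

**Proposition 4.** *Minimum-norm interpolation of $n$ iid examples with ReLU random features ($w_j=w_j^0$) is $(B,0)$-regular for some $B$, provided that $N/n$ converges to a limit in $(1,\infty)$.*

### 5.2 The Sharp Sample Size

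**Theorem 5.** *There is $\varepsilon_0=\varepsilon_0(\sigma,\psi)>0$ such that every $(B,\varepsilon_0)$-regular pipeline satisfies the following, with positive constants $c,C$ depending only on $\sigma,\psi,B$.*

(a) *For every sequence $m\le cd^2$ there is a shift with $V_m\le Cd^{-2}$ such that whp*

$$R(\tau,\mathsf Q_\tau)\ge c\min(d,d^2/m),\qquad \mathrm{KL}(\mathsf Q_\tau\|\mathsf P)\le C\min(d,d^2/m).$$

*For an independent seed $\tau'$, we have $R(\tau',\mathsf Q_\tau)-R(\tau',\mathsf P)\to0$ in probability.*

(b) *For every shift, every $m$ and every $t>0$,*

$$\Pr\Big(|R(\tau,\mathsf Q_\tau)-R(\tau,\mathsf P)|>t\Big(\frac d{\sqrt m}+\frac{d^2}m\Big)\Big)\le V_m+\frac Ct+o(1).$$

The two parts match up to constants for all $m\le cd^2$, and invisible shifts become harmless once $m\gg d^2$. A constant increase in risk costs only constant KL divergence, as a Gaussian mean shift does, but it takes $d^2$ samples to find rather than $\sqrt d$.

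The construction perturbs the input distribution along order $d$ neurons, by a relative amount $a$ each, without changing any low moment. Each direction stays hidden while $ma^2\lesssim d$. The effects on the output add coherently, to order $a\|\theta\|_1\asymp a\sqrt d$. The nonlinearity is essential: for affine $\sigma$, the first two empirical moments control the risk after $O(d)$ samples.

### 5.3 Efficient Monitors

The monitor behind Theorem 5(b) searches over all networks. We now show that it has no efficient substitute. For an integer $r$, put $\omega=\sqrt{8\pi r}$, and let $\nu$ be the law on $\mathbb R$ with density proportional to

$$e^{-z^2/2}\sum_{l\in\mathbb Z}e^{-\pi l^2/4}\cos(l\omega z).$$

**Assumption H.** Let $e$ be a hidden uniform unit vector in $\mathbb R^r$. Consider samples whose $e$-component has law $\nu$ and whose orthogonal component is an independent standard Gaussian. No polynomial-size circuit family distinguishes polynomially many such samples from standard Gaussian samples with non-negligible advantage.

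By Poisson summation, this is the homogeneous continuous LWE problem of Bruna et al. (2021), rescaled, with their parameters $\beta=1/2$ and $\gamma=2\sqrt r$. They prove its hardness by a quantum reduction from worst-case lattice problems. We use the non-uniform version, with the usual convention that real numbers are handled to polynomially many bits.

**Theorem 6.** *Suppose that Assumption H holds, $\sigma$ is the ReLU, and the pipeline is $(B,0)$-regular. For every $\delta\in(0,1)$ there is a shift with $R(\tau,\mathsf Q_\tau)\ge d^{1-\delta}$ whp against which every polynomial-size monitor has negligible advantage, for every polynomial $m$. The monitor's circuit may be chosen as an arbitrary function of $\mathcal D$ and of independent retrainings. The risk of an independent seed changes by $o(1)$ in probability.*

### 5.4 Conclusions

An honestly trained random feature model can be pushed almost to its largest possible risk by data that look unshifted to every efficient test lacking the seed. With access to the model, detection is easy. In both constructions the mean of $f_\tau$ moves while its variance stays bounded (Lemma 9), so one output reveals the shift once the displacement is large.

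## 6 Discussion: Implications for ML Practice

First, a check on the deployment data is not a check on the deployed predictor. Replication does not close this gap, because retrained copies are part of the monitor. Our results give a provable reason to monitor the checkpoint itself.

Second, agreement between seeds on stress tests is not evidence that their differences are harmless. Differences that fixed stress tests detect can be absorbed into the partition in Theorem 1. The differences that remain are exactly the ones an invisible shift can use.

Finally, the results have limits. Our shifts are chosen with knowledge of the seed, and we do not claim that natural shifts resemble them. We prove that they exist, but do not claim that the rule for skipping neurons can be computed efficiently. Theorem 1 gives no useful rate in $m$. The sharp rates cover two-layer networks of proportional width whose neurons remain near their initial values. Deep networks and strong feature learning remain open.

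## Appendix A. General Pipelines: Full Proofs

### A.1 Proof of Theorem 1(a)

Fix a partition with at most $k$ cells. For a cell $C$, let $p_C(x)$ be its error probability and let $U_C=\{x:\Lambda p_C(x)\ge1\}$. For $\tau\in C$,

$$R(\tau,\mathsf Q_\tau)\le \mathsf Q_\tau(U_C)+\Lambda\,\mathbb E_x[\ell(\tau,x)\mathbf 1\{x\notin U_C\}].$$

Averaging over $\tau$ gives

$$\mathbb ER(\tau,\mathsf Q_\tau)\le\mathbb E\min\{1,\Lambda p_{\mathcal C}\}+\sum_C\mathbb E|\mathsf Q_\tau(U_C)-\mathsf P(U_C)|.$$

Apply (1) to each term of the sum. ∎

### A.2 Proof of Theorem 1(b)

Write $p=p_{\mathcal C}$. Call $\mathcal C$ *$\eta$-uniform* if, for every choice of one function $u_C$ with $|u_C|\le1$ per cell,

$$\mathbb E_\tau\big|\mathbb E_x[(\ell-p)\,u_{\mathcal C(\tau)}]\big|\le\eta.$$

If this fails, split each cell according to the sign of the inner expectation. The refined function $p'$ has inner product greater than $\eta$ between $p'-p$ and a function bounded by one. Hence $\|p'\|_2^2-\|p\|_2^2=\|p'-p\|_2^2>\eta^2$. Since $\|p\|_2\le1$, there is an $\eta$-uniform partition with at most $2^{1/\eta^2}$ cells.

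**Lemma 7.** *Given an $\eta$-uniform partition, put*

$$g(p)=\min\Big\{\frac{\Lambda-1}{1-p},\frac1p\Big\},\qquad L_\tau=1+(\ell-p)\,g(p).$$

*There is a shift with density $L'_\tau\le\Lambda$ such that $\mathbb E_{\tau,x}|L'_\tau-L_\tau|\le\Lambda\eta$ and $V_m\le2m\Lambda^m\eta$.*

*Proof.* We have $0\le g\le\Lambda$. Also, $L_\tau=\min(\Lambda,1/p)$ where $\ell=1$, and $L_\tau=1-pg(p)\in[0,1]$ where $\ell=0$. By uniformity, $\mathbb E_\tau|\mathbb E_x(L_\tau-1)u|\le\Lambda\eta$ whenever $|u|\le1$.

Let $z_\tau=\mathbb E_xL_\tau$. If $z_\tau\ge1$, set $L'_\tau=L_\tau/z_\tau$. Otherwise set

$$L'_\tau=L_\tau+(\Lambda-L_\tau)\frac{1-z_\tau}{\Lambda-z_\tau}.$$

In both cases $L'_\tau$ is a density bounded by $\Lambda$, and $\mathbb E_x|L'_\tau-L_\tau|=|z_\tau-1|$. The mean of $|z_\tau-1|$ is at most $\Lambda\eta$. It follows that $\mathbb E_\tau|\mathbb E_x(L'_\tau-1)u|\le2\Lambda\eta$ whenever $|u|\le1$.

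Now expand

$$\prod_{j\le m}L'_\tau(x_j)-1=\sum_{j\le m}(L'_\tau(x_j)-1)\prod_{i<j}L'_\tau(x_i).$$

Multiply by a monitor $T$. In the $j$th term, integrate over $x_j$ first and bound the remaining product by $\Lambda^{m-1}$. Each term contributes at most $2\Lambda^m\eta$. ∎

Since $\mathbb E[\ell L_\tau]=\mathbb E\min\{1,\Lambda p\}$, taking $\eta=\delta/(2m\Lambda^m)$ proves Theorem 1(b). ∎

### A.3 Proofs of the Corollaries

For Corollary 2, let $\kappa$ be the mean absolute covariance. For $|u|\le1$ we have $\mathbb E_\tau(\mathbb E_x(\ell-p)u)^2\le\kappa$, so the trivial partition is $\sqrt\kappa$-uniform. Apply Lemma 7. Optimality is Theorem 1(a) with $k=1$.

For Corollary 3, take $\Lambda=2$, so that $g\ge1$ and $pg\le1$. Then

$$\mathbb E_x[\ell(L_\tau-1)]=\mathbb E_x[(\ell-p)^2g]+\mathbb E_x[(\ell-p)pg].$$

The last term has mean absolute value at most $\eta$. The first is at least $\mathbb E_x(\ell-p)^2$.

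Let $\alpha\to0$ be the probability that two error sets differ on mass less than $S$. Let $G$ be the set of seeds in a given cell with $\mathbb E_x(\ell-p)^2<S/2-\eta$. The loss functions of two independent seeds from $G$ have mean squared distance at most $S-2\eta$. They also have mean squared distance at least $S(1-\alpha/\Pr(G)^2)$. Hence $\Pr(G)\le\sqrt{\alpha/\eta}$.

Let $\eta\to0$ so slowly that $2^{1/\eta^2}\sqrt{\alpha/\eta}\to0$, and sum over the cells. Lemma 7 then gives the increase in risk and the invisibility. Inequality (1) gives the claim about other seeds. ∎

## Appendix B. Two-Layer Networks: Complete Theoretical Analysis

Throughout, $d$ is large, $\gamma$ denotes standard Gaussian measure in the relevant dimension, and $G,G'$ are independent standard normals. We use standard concentration and Poincaré inequalities on the sphere. For a regular run, $f=f_\tau$ is $B^2$-Lipschitz and $|\mathbb E_{\mathsf P}f|\le\sqrt B$.

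### B.1 General Construction

Fix $M\le N$ with $M\to\infty$, and a subspace $H$ of dimension at least $M$. We work with $M$ neurons, chosen deterministically in Lemma 8 and relabelled $1,\dots,M$. Let $e_1,\dots,e_M$ be the Gram–Schmidt orthonormalization of the projections of $w_1^0,\dots,w_M^0$ onto $H$.

Given $\mathcal D$ and $e_{<i}$, the vector $e_i$ has the uniform law $U_i$ on the unit sphere of $H\cap e_{<i}^\perp$. For $j<i$ we have $\langle w_j^0,e_i\rangle=0$, and for $j>i$ the two vectors are independent. So whp

$$|\langle w_j^0,e_i\rangle|\le\kappa:=C\sqrt{\log d/d}\qquad\text{for all } j\ne i.\tag{2}$$

Let $s\in\{\pm1\}^M$ be any function of $(\mathcal D,\tau)$, and put $\mathcal F_i=(\mathcal D,s,e_{<i})$. By Bayes' rule, given $\mathcal F_i$, the vector $e_i$ has density

$$\lambda_i(e_i)=\frac{\Pr(s\mid\mathcal D,e_{\le i})}{\Pr(s\mid\mathcal D,e_{<i})}$$

with respect to $U_i$. We *skip* neuron $i$ if $\lambda_i(e_i)>d$.

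**Lemma 8.** *The $M$ neurons can be chosen so that whp $\sum_{i\le M}|\theta_i|\ge M\|\theta\|_1/(2N)\ge cM/\sqrt d$, and the skipped neurons contribute $o(M/\sqrt d)$ to this sum.*

*Proof.* Take a uniformly random $M$-subset and condition on a regular run. The sum has mean $M\|\theta\|_1/N$ and variance at most $MB^2/N$, so Chebyshev's inequality gives the first claim. Markov's inequality gives $\sum_{i\le M}\theta_i^2\le(M/d)(\log d)^{1/4}$ whp. By averaging, some fixed subset has both properties whp.

The product of the $\lambda_i(e_i)$ telescopes, so

$$\sum_i\mathbb E\log\lambda_i\le\mathbb E\log\frac1{\Pr(s\mid\mathcal D)}\le M\log2 .$$

Also $\mathbb E(\log\lambda_i)_-=\mathbb E\int\lambda_i(\log\lambda_i)_-\,dU_i\le1/\mathrm e$. The expected number of skipped neurons is therefore at most $2M/\log d$, and whp their number is at most $M/\sqrt{\log d}$. By Cauchy–Schwarz, they contribute at most $(M/\sqrt d)(\log d)^{-1/8}$. ∎

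Given laws $\nu_+$ and $\nu_-$ on $\mathbb R$, define $\tilde{\mathsf Q}$ as a product measure in an orthonormal basis extending $e_1,\dots,e_M$. Coordinate $i\le M$ has law $\nu_{s_i}$ unless neuron $i$ is skipped. All other coordinates are standard Gaussian. The shift $\mathsf Q_\tau$ is the image of $\tilde{\mathsf Q}$ under $x\mapsto\sqrt d\,x/\|x\|$. This map sends $\gamma$ to $\mathsf P$, and it cannot increase total variation distance or KL divergence.

Let $\tilde{\mathsf Q}^{(i)}$ be the *hybrid* in which only the first $i$ coordinates are altered. Then $\tilde{\mathsf Q}^{(0)}=\gamma$ and $\tilde{\mathsf Q}^{(M)}=\tilde{\mathsf Q}$. Whether neuron $l$ is skipped depends only on $(\mathcal D,s,e_{\le l})$. Hence $\tilde{\mathsf Q}^{(i-1)}$ is determined by $\mathcal F_i$, and it is standard Gaussian on $e_{<i}^\perp$.

**Lemma 9.** *Suppose that $\nu_\pm$ have mean zero, second moment $1+O(1/d)$, and densities relative to $\gamma$ between two positive constants. For a regular run, put $\Gamma=|\mathbb E_{\tilde{\mathsf Q}}f-\mathbb E_\gamma f|$. Then*

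$$|\mathbb E_{\mathsf Q_\tau}f-\mathbb E_{\mathsf P}f|\ge\Gamma-C,\qquad \mathrm{Var}_{\mathsf Q_\tau}f\le C,\qquad R(\tau,\mathsf Q_\tau)\ge(\Gamma-C)_+^2 .$$

*Proof.* Under both $\gamma$ and $\tilde{\mathsf Q}$, independence gives

$$\mathbb E(\|x\|-\sqrt d)^2\le\mathbb E(\|x\|^2-d)^2/d\le C.$$

So normalization changes the Lipschitz functions $f$ and $f_*$ by $O(1)$ in $L^2$. This proves the first bound. The third follows from Jensen's inequality, because $\mathbb E_{\tilde{\mathsf Q}}f_*=0$ and $|\mathbb E_{\mathsf P}f|\le\sqrt B$. Each coordinate law is a bounded perturbation of $\gamma$, so $\tilde{\mathsf Q}$ satisfies a Poincaré inequality with a dimension-free constant. This proves the second bound. ∎

### B.2 Proof of Theorem 5(a)

**The perturbation.** A Lipschitz function that is not affine is not a polynomial. So $\sigma$ has a nonzero Hermite coefficient $\hat\sigma_J$ of some degree $J\ge18$.

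Bounded functions are dense in the orthogonal complement, in $L^2(\gamma)$, of the polynomials of degree less than $J$, because this subspace is closed and has finite codimension. Approximate $\mathrm{sign}(\hat\sigma_J)$ times the $J$th Hermite polynomial by such a function, and rescale. We obtain $\phi$ with $|\phi|\le1$, orthogonal to all polynomials of degree less than $J$, and with

$$\mathbb E\big[\phi(G)\,\sigma(\rho G+\sqrt{1-\rho^2}\,G')\big]\ge c_0>0\qquad\text{for all }\rho\in[0.49,1].\tag{3}$$

Here $c_0$ depends only on $\sigma$.

Take $\dim H=\lfloor d/2\rfloor$, $M=\min(N,\lfloor d/4\rfloor)$ and $s_i=\mathrm{sign}\,\theta_i$, with $\mathrm{sign}\,0=1$. Set

$$d\nu_\pm=(1\pm a\phi)\,d\gamma,\qquad a^2=\min\{1/4,\ d/(32m)\}.$$

These laws satisfy the hypotheses of Lemma 9, and $\mathrm{KL}(\mathsf Q_\tau\|\mathsf P)\le Ma^2$.

**Visibility.** Condition on $\mathcal F_i$, and write $a(e)=s_ia\,\mathbf 1\{\lambda_i(e)\le d\}$. The $m$-sample from hybrid $i$ has likelihood ratio

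$$\mathcal L=\int\prod_{t\le m}\big(1+a(e)\phi(\langle e,x_t\rangle)\big)\,\lambda_i(e)\,dU_i(e)$$

relative to the $m$-sample from hybrid $i-1$. The Hermite expansion gives $\mathbb E_\gamma[\phi(\langle e,x\rangle)\phi(\langle e',x\rangle)]=K(\rho)$, where $\rho=\langle e,e'\rangle$ and $|K(\rho)|\le|\rho|^J$. Hence

$$\mathbb E\mathcal L^2-1=\iint\big[(1+a(e)a(e')K(\rho))^m-1\big]\lambda_i(e)\lambda_i(e')\,dU_i\,dU_i.$$

The bracket vanishes unless both densities are at most $d$. Therefore

$$\mathbb E\mathcal L^2-1\le d^2\iint\big(\exp(ma^2|\rho|^J)-1\big)\,dU_i\,dU_i\le d^3\iint|\rho|^J\exp(d\rho^2/32)\,dU_i\,dU_i.$$

The measure $U_i$ lives in a space of dimension at least $d/4$, so the even moments of $\rho$ are at most those of $2G/\sqrt d$. By Cauchy–Schwarz, the right side is at most $Cd^{3-J/2}$.

Consecutive hybrids are thus within total variation distance $Cd^{3/2-J/4}$, even given $\mathcal F_i$. Summing over $i$ gives $V_m\le Cd^{5/2-J/4}\le Cd^{-2}$.

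**Risk of the targeted seed.** Concentration of projections shows that whp $\langle w_i^0,e_i\rangle\ge0.49$ for all $i\le M$, and every $w_j^0$ has a component of norm at least $0.7$ in $H^\perp$. Take $\varepsilon_0\le0.2$, and put $c_{ji}=\langle w_j,e_i\rangle$. Under $\tilde{\mathsf Q}$,

$$\langle w_j,x\rangle=\sum_{i\le M}c_{ji}\langle e_i,x\rangle+\xi_j,$$

where $\xi_j$ is an independent Gaussian of variance at least $1/4$. So $\sigma_j(t)=\mathbb E\sigma(t+\xi_j)$ has $J$th derivative bounded by a constant $C_\sigma$ depending only on $\sigma$.

Replace the coordinates $i\ne j$ by Gaussians, one at a time. Taylor's theorem and the orthogonality of $\phi$ bound the effect of each replacement on $\mathbb E\sigma(\langle w_j,x\rangle)$ by

$$a\sup_t\big|\mathbb E[\phi(G)\sigma_j(t+c_{ji}G)]\big|\le C_\sigma a|c_{ji}|^J.$$

By (2), $|c_{ji}|\le2\varepsilon_0$ for $i\ne j$. Also $\sum_ic_{ji}^2\le2$. The total effect is therefore at most $C_\sigma a\varepsilon_0$.

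If $j\le M$ and $j$ is not skipped, the remaining altered coordinate contributes

$$s_ja\,\mathbb E_\gamma[\phi(\langle e_j,x\rangle)\sigma(\langle w_j,x\rangle)].$$

This expectation is at least $c_0-\varepsilon_0$, by (3) and the Lipschitz property. Multiply by $\theta_j$, sum over $j$, and use Lemma 8:

$$\mathbb E_{\tilde{\mathsf Q}}f-\mathbb E_\gamma f\ge a\|\theta\|_1\Big(\frac{c_0M}{2N}-C_\sigma\varepsilon_0-o(1)\Big).$$

For small enough $\varepsilon_0(\sigma,\psi)$, this is at least $ca\sqrt d$. Since $a^2d\asymp\min(d,d^2/m)$, Lemma 9 gives the risk bound when $m/d^2$ is below a small constant.

**Risk of other seeds.** The shift is the same for all $m\le d/8$, so we may assume $m\ge\lfloor d/8\rfloor$. The loss of a regular run $\tau'$ is at most $Cd$ and has bounded variance under $\mathsf P$. The argument for (1) then bounds the mean of $|R(\tau',\mathsf Q_\tau)-R(\tau',\mathsf P)|$, over regular $\tau'$, by $CdV_m+C/\sqrt m\to0$. ∎

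### B.3 Proof of Theorem 5(b)

Write $f^\circ_{\theta,W}$ for a network minus its mean under $\mathsf P$. Let $\mathcal H$ consist of the functions $b+f^\circ_{\theta,W}-f_*$ with

$$|b|\le\sqrt B,\qquad\|\theta\|_2\le B,\qquad\|W\|_{\rm op}\le B,\qquad 1/2\le\|w_j\|\le2.$$

This class contains $f_\tau-f_*$ for every regular run. Its members are uniformly Lipschitz, so their subgaussian norms $\|\cdot\|_{\psi_2}$ under $\mathsf P$ are bounded.

**Lemma 10.** *For $0<\epsilon<1$, the class $\mathcal H$ has a $C\sqrt\epsilon$-net in $\|\cdot\|_{\psi_2}$ of size at most $(C/\epsilon)^{Cd^2}$.*

*Proof.* Discretizing $b$ and $\theta$ at scale $\epsilon$ costs $C\epsilon$, by Lipschitz concentration, and uses $(C/\epsilon)^{N+1}$ points.

Fix $\theta$, and let $A=\mathrm{diag}\big(\sqrt{1+N\theta_j^2}\big)$. Then $A\succeq I$, and $\det A\le(1+B^2)^{N/2}$ by the AM–GM inequality. Comparing volumes, the admissible $W$ have an $\epsilon$-net in the norm $\|A\,\cdot\|_{\rm op}$ of size at most

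$$(C/\epsilon)^{Nd}(\det A)^d\le(C'/\epsilon)^{Nd}.$$

Suppose that $\|A(W-W')\|_{\rm op}\le\epsilon$. Smooth the activation by setting $\bar\sigma(t)=\mathbb E\sigma(t+\sqrt\epsilon\,G)$. Then $|\sigma-\bar\sigma|\le\sqrt\epsilon$, $|\bar\sigma'|\le1$ and $|\bar\sigma''|\le\epsilon^{-1/2}$. On the ball of radius $\sqrt d$, the difference of the two smoothed networks has gradient of norm at most

$$\|W-W'\|_{\rm op}\|\theta\|_2+B\epsilon^{-1/2}\|\mathrm{diag}(\theta)(W-W')x\|\le B\epsilon+B\sqrt{\epsilon d/N}.$$

So the centred difference has subgaussian norm at most $C\sqrt\epsilon$.

For the remainders we use the spherical Brascamp–Lieb inequality (Carlen et al., 2004; Barthe et al., 2006). It states that if $u_j$ are unit vectors with $\sum_ju_ju_j^{\mathsf T}\preceq qI$, then for nonnegative functions $F_j$,

$$\mathbb E_{\mathsf P}\prod_jF_j(\langle u_j,x\rangle)\le\prod_j\big(\mathbb E_{\mathsf P}F_j(\langle u_j,x\rangle)^{2q}\big)^{1/(2q)}.$$

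Take $u_j=w_j/\|w_j\|$ and $q=4B^2$. Together with Hoeffding's lemma, this shows that the centred version $Y$ of $\sum_j\theta_j(\sigma-\bar\sigma)(\langle w_j,x\rangle)$ satisfies $\mathbb E\exp(tY)\le\exp(qt^2\epsilon B^2)$. Hence $\|Y\|_{\psi_2}\le C\sqrt\epsilon$. The same holds for $W'$. ∎

Now chain through nets at scales $2^{-l}$, whose logarithmic sizes are at most $Cd^2(l+1)$. The chains converge uniformly because $\mathcal H$ is uniformly Lipschitz on a compact set. Each link satisfies $\|h^2-h'^2\|_{\psi_1}\le C\|h-h'\|_{\psi_2}$. Writing $\hat{\mathsf P}$ for the empirical measure of the test sample, Bernstein's inequality and a union bound give, under $\mathsf P^{\otimes m}$,

$$\mathbb E\sup_{h\in\mathcal H}|\hat{\mathsf P}h^2-\mathsf Ph^2|\le C\sum_{l\ge0}2^{-l}\Big(\sqrt{\frac{d^2(l+1)}m}+\frac{d^2(l+1)}m\Big)\le C\Delta,$$

where $\Delta=d/\sqrt m+d^2/m$.

The event that this supremum exceeds $t\Delta/2$ is a monitor. Under the shift, it therefore has probability at most $V_m+C/t$.

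For a regular run the loss is at most $Cd$. So the empirical risk on a sample from $\mathsf Q_\tau$ differs from $R(\tau,\mathsf Q_\tau)$ by more than $t\Delta/2$ with probability at most $C/t$. The triangle inequality completes the proof. ∎

### B.4 Proof of Theorem 6

Take $r=\lceil d^{\delta/5}\rceil$, $H=\mathbb R^d$ and $M=\lfloor d/\omega^2\rfloor$. Let $\nu_+=\nu$ and $\nu_-=\gamma$, and set

$$s_i=\mathrm{sign}(\theta_i)\,\mathrm{sign}\Big(\sum_{l\le M}\theta_l\Big).$$

Let $\mathcal A$ be the set of unskipped $i\le M$ with $s_i=1$. The weights $\theta_i$ for $i\in\mathcal A$ share a sign. By Lemma 8, $\sum_{i\in\mathcal A}|\theta_i|\ge cM/\sqrt d$ whp.

**Indistinguishability.** Include any independent retrainings in $\mathcal D$, which leaves B.1 unchanged. Suppose that a polynomial-size monitor has advantage $\eta\ge d^{-O(1)}$ for infinitely many $d$. For some $i$ and some value of $\mathcal F_i$, it then separates hybrids $i-1$ and $i$ with conditional advantage at least $\eta/M$. Hard-wire the resulting circuit, the vectors $e_{<i}$ and the laws of their coordinates.

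Let $p_0$ be the acceptance probability under hybrid $i-1$. Let $p_0+\alpha(e)$ be the acceptance probability when, in addition, the coordinate along $e$ is given law $\nu$. The two hybrids differ only where $\lambda_i\le d$, so

$$\int|\alpha|\,dU_i\ge\frac\eta{Md}.$$

Given $2m$ samples from the problem in Assumption H, proceed as follows.

1. Pad them with Gaussian coordinates to dimension $d-i+1$.
2. Apply a common uniformly random isometry onto $e_{<i}^\perp$.
3. Fill in the coordinates along $e_{<i}$ from their known laws. Rejection sampling does this efficiently, because $d\nu/d\gamma$ is bounded.
4. Normalize the samples and run the monitor on each half, obtaining $T_1$ and $T_2$.
5. Accept with probability $\tfrac12[1+(T_1-p_0)(T_2-p_0)]$, with $p_0$ hard-wired.

On Gaussian input, the acceptance probability is $1/2$. On the alternative, the hidden direction has law $U_i$, so the acceptance probability is $\frac12(1+\int\alpha^2dU_i)$. The advantage is at least $\frac12(\eta/Md)^2$. Since $d$ is polynomial in $r$, this contradicts Assumption H.

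The loss of an independent regular run is efficiently computable and at most $Cd$. Applying the argument for (1) with $m=d^4$ shows that its risk changes by $o(1)$.

**Risk of the targeted seed.** Put $b_l=\exp(-\pi l^2/4-l^2\omega^2/2)$. The characteristic function of $\nu$ is $\exp(-t^2/2)\Psi(t)$, where

$$\Psi(u)=\frac{\sum_lb_l\cosh(l\omega u)}{\sum_lb_l}.$$

This formula gives three bounds:

$$\Psi\ge1,\qquad\Psi(u)\ge c\exp(-\omega^2/2+\omega u),\qquad\Psi(u)\le1+C\exp(-\omega^2/4)\,u^2\ \text{ for }|u|\le1.$$

The law $\nu$ is symmetric, and the last bound shows that its second moment is $1+O(1/d)$. By Poisson summation, $d\nu/d\gamma$ lies between two positive constants. So Lemma 9 applies.

Under $\tilde{\mathsf Q}$, the variable $\langle w_j,x\rangle$ is symmetric, with characteristic function

$$\chi_j(t)=\exp(-t^2/2)\prod_{i\in\mathcal A}\Psi(c_{ji}t),\qquad c_{ji}=\langle w_j,e_i\rangle.$$

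A symmetric variable $Y$ satisfies $\mathbb E Y_+=\frac1\pi\int_0^\infty(1-\mathbb E\cos tY)\,t^{-2}dt$. The shift therefore lowers the mean activation of neuron $j$ by

$$\Delta_j=\frac1\pi\int_0^\infty\frac{\chi_j(t)-\exp(-t^2/2)}{t^2}\,dt,$$

and the integrand is nonnegative.

Suppose that $j\in\mathcal A$. Concentration of projections gives $1-c_{jj}\le1-c_{jj}^2\le2M/d\le2/\omega^2$ for all such $j$ whp. For $t\in[\omega,\omega+1]$,

$$\chi_j(t)\ge c\exp\big(-(t-\omega)^2/2-(1-c_{jj})\omega t\big)\ge c'.$$

Hence $\Delta_j\ge c/\omega^2$.

Suppose that $j\notin\mathcal A$. By (2), for $t\le1/\kappa$ the product in $\chi_j$ is at most $\exp(C\mathrm e^{-\omega^2/4}t^2)$. This range contributes $O(\mathrm e^{-\omega^2/4})$ to $\Delta_j$. The range $t>1/\kappa$ contributes at most $\kappa$, since $\chi_j\le1$. Hence $\Delta_j\le C\kappa$.

Combining the two cases and using $\|\theta\|_1\le B\sqrt N$,

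$$\Gamma\ge\frac{cM}{\omega^2\sqrt d}-C\kappa\|\theta\|_1\ge c\,d^{1/2-2\delta/5}-C\sqrt{\log d}.$$

Lemma 9 gives $R(\tau,\mathsf Q_\tau)\ge d^{1-\delta}$ whp. ∎

### B.5 Proof of Proposition 4

Let $X$ be the $n\times d$ input matrix, $y$ the label vector with average $\bar y$, and $\Phi=\sigma(XW^{\mathsf T})$. Whp we have $\|W\|_{\rm op}\le C$ and $\|X\|_{\rm op}\le C\sqrt d$. Whp also $|\langle x_i,x_j\rangle|\le C\sqrt{d\log d}$ for $i\ne j$, and $\|y\|^2/n\to1$ and $\bar y\to0$. Condition on such an $X$.

**The $\ell_2$ bound.** For $w$ uniform on the unit sphere, homogeneity of the ReLU and Gershgorin's theorem give

$$\Sigma:=\mathbb E_w[\sigma(Xw)\sigma(Xw)^{\mathsf T}]=\sum_l\hat\sigma_l^2(XX^{\mathsf T}/d)^{\odot l}\succeq\hat\sigma_4^2(XX^{\mathsf T}/d)^{\odot4}\succeq cI.$$

Let $v=\pm\Sigma^{-1/2}\sigma(Xw)$, with an independent uniform sign. This vector is centred and isotropic. The spherical Poincaré inequality gives $\mathrm{Var}(v^{\mathsf T}Av)\le C\,\mathrm{tr}A^2$ for symmetric $A$.

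Theorem 1.5 of Chafaï and Tikhomirov (2015) concerns $N$ iid centred isotropic vectors in $\mathbb R^n$, with $n/N$ tending to a limit in $(0,1)$. It has two hypotheses:

- The squared one-dimensional marginals are uniformly integrable.
- For orthogonal projections $\Pi$ of rank $k$, we have $\Pr(\|\Pi v\|^2\ge(1+o(1))k)=o(1)$ as $k\to\infty$, uniformly in $n$ and $\Pi$.

Its conclusion is $\mathbb E\lambda_{\min}(\sum_jv_jv_j^{\mathsf T})\ge(1-o(1))(\sqrt N-\sqrt n)^2$. Our variance bound implies both hypotheses, so $\mathbb E\lambda_{\min}(\Phi\Phi^{\mathsf T})\ge cd$.

The quantity $\lambda_{\min}(\Phi\Phi^{\mathsf T})^{1/2}$ is $C\sqrt d$-Lipschitz in $W$ for the Frobenius norm, so it has bounded variance. Thus whp $\lambda_{\min}(\Phi\Phi^{\mathsf T})\ge cd$, and

$$\|\theta\|_2^2=y^{\mathsf T}(\Phi\Phi^{\mathsf T})^{-1}y\le C.$$

**The $\ell_1$ bound.** Put $b(w)=n^{-1}\sum_i(y_i-\bar y)\sigma(\langle w,x_i\rangle)$. This function is $C$-Lipschitz, and it has mean zero because all the $x_i$ have the same norm. It is therefore $C/\sqrt d$-subgaussian, so $\sum_jb(w_j)^4\le C/d$ whp. Interpolation and Hölder's inequality give

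$$\tfrac12\le n^{-1}\sum_i(y_i-\bar y)y_i=\sum_j\theta_jb(w_j)\le\|\theta\|_1^{1/2}\|\theta\|_2^{1/2}(C/d)^{1/4}.$$

Hence $\|\theta\|_1\ge c\sqrt d$.

**The risk bound.** Put $b'(w)=n^{-1}\sum_i\sigma(\langle w,x_i\rangle)-\mathbb E_{\mathsf P}\sigma(\langle w,x\rangle)$. On the unit sphere, this function is also centred and $C$-Lipschitz, so $\sum_jb'(w_j)^2\le C$ whp. Therefore

$$\mathbb E_{\mathsf P}f=\bar y-\sum_j\theta_jb'(w_j)=O(1).$$

Since $f-f_*$ is $C$-Lipschitz, its variance is bounded. Hence $R(\tau,\mathsf P)\le C$. ∎
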